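\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\def\G{\mathcal{G}}
\def\L{\mathcal{L}}
\def\C{\mathcal{C}}
\def\RR{\mathcal{R}}
\def\HH{\mathcal{H}}
\def\eps{\varepsilon}
\def\osc{\operatorname{osc}}
\def\Var{\operatorname{Var}}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}

\title{Sparse Graphs with an Asymptotically Flat Laplacian Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized Fourier analysis on a graph cuts the range of the Laplacian spectrum into $K$ bands of equal length. Its guarantees are sharpest when these bands contain equally many eigenvalues. We ask whether sparse unweighted graphs can meet this requirement for all $K$ at once, and we prove that they can in the limit of large size. For every sufficiently large $\Lambda$, there is a sequence of connected simple graphs, with Laplacian spectrum in $[0,\Lambda]$ and hence degrees at most $\Lambda$, whose eigenvalue distributions converge to the uniform law on $[0,\Lambda]$. More generally, every strictly positive H\"older density on $[0,1]$ arises in this way once it is dilated by a large enough factor, which depends on the density. The degree bound stays fixed along the sequence and the limit is exactly the prescribed one. The threshold on $\Lambda$ given by the proof is very large, and no rate of convergence is obtained.
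\end{abstract}

\noindent\textit{Keywords:} Graph Laplacian; Spectral density; Inverse spectral problem; Graph signal processing; Jacobi matrices

\section{Introduction}

The eigenvalues of the Laplacian $\L$ of a graph serve as frequencies in graph signal processing. Unlike classical frequencies, they are usually spread very unevenly, and filter banks are often warped to compensate for this~\cite{shuman}.

This unevenness matters in the localized Fourier analysis of de Loynes, Navarro and Olivier~\cite{LNO}. These authors cut the spectral range into $K$ intervals of the same length and study a signal through its projections on the corresponding bands. The numbers $n_1,\dots,n_K$ of eigenvalues in the bands enter their work in three places. Their concentration inequality for the median estimator of the noise level degrades with the ratio between the extreme counts. Their error bound for support approximation is stated for equal counts. Finally, they select $K$ from the entropy of the counts, which in their experiments first follows a logarithm and then levels off. One may therefore wonder whether the ideal situation ever occurs: \emph{can the bands of a large, sparse, unweighted graph be balanced for every $K$?}

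For dense graphs the answer is classical: by a result of Merris~\cite{merris}, there is a graph on $n$ vertices whose Laplacian eigenvalues are the integers from $0$ to $n$ with one omitted. Graphs of bounded degree are much more rigid, since their eigenvalues are algebraic integers confined, with all their conjugates, to a fixed interval. Their limiting spectral measures are surveyed in~\cite{tour}. Results are available on the atoms~\cite{salez} and on the regularity~\cite{logreg} of these measures, and on the gaps that can be created in the spectrum~\cite{KS}. On the arithmetic side, Smith~\cite{smith} characterized the limiting distributions of conjugates of algebraic integers on an interval of length greater than $4$. This is the closest result to ours, but it produces polynomials, which need not be characteristic polynomials of Laplacians. We are not aware of an earlier result that prescribes the whole spectral density of graphs with a fixed degree bound, even for the uniform density.

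In this paper, we answer the question positively. We show that any strictly positive H\"older density on $[0,1]$ becomes, after a sufficient dilation, the limiting spectral density of connected simple graphs of bounded degree. The main tool is a graph of bounded degree which places spectral mass in an arbitrarily narrow window, while its other eigenvalues remain comparatively well spread. Frequencies close to zero require a second construction, in which long paths are attached to the vertices.

Several ingredients are borrowed. Random potentials were encoded in deterministic operators by means of auxiliary coordinates in work on lamplighter groups (see~\cite{KV}). The effect of attaching a fixed graph to every vertex is described in~\cite{SA}. Our choice of integer parameters by feedback is in the spirit of the encoders of~\cite{DDGV}, and one of our norms is a local version of that of Keller~\cite{keller}.

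Section~\ref{sec:main} states the main result. Section~\ref{sec:high} deals with high frequencies and Section~\ref{sec:low} with low frequencies. Section~\ref{sec:conclusion} lists open questions, and Section~\ref{sec:proofs} contains the proofs.

\section{Balanced partitions of the spectrum}
\label{sec:main}

\subsection{Spectral measures and regular partitions}

All graphs are finite and simple, so that all edges have weight one. For a symmetric matrix $M$, let $N[M]$ be the sum of the Dirac masses at its eigenvalues, counted with multiplicity. For a graph $\G$ on $n$ vertices with non-normalized Laplacian $\L_\G$, set $\mu_\G=N[\L_\G]/n$ and let $\lambda_1=\lambda_1(\G)$ be the largest eigenvalue. All degrees are at most $\lambda_1$.

Let $[0,\lambda_1]=\sqcup_{k\le K}I_k$ be the partition into $K$ intervals of equal length, and let $n_k$ be the number of eigenvalues in $I_k$. Following \cite[Sections 3.1 and 5.1]{LNO}, we measure its balance by
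\[
\beta(K)=\frac{\min_k n_k}{\max_k n_k}\le 1
\qquad\text{and}\qquad
E(K)=-\sum_{k}\frac{n_k}{n}\log\frac{n_k}{n}\le\log K .
\]

\subsection{Prescribing the spectral density}

\begin{thm}\label{thm:main}
Let $\rho$ be a probability density which is H\"older continuous and strictly positive on $[0,1]$. There is $\Lambda_0=\Lambda_0(\rho)$ such that, for every real $\Lambda\ge\Lambda_0$, there are connected simple graphs $\G_1,\G_2,\dots$ with $\lambda_1(\G_i)\le\Lambda$ and
\[
\mu_{\G_i}\longrightarrow \Lambda^{-1}\rho(\lambda/\Lambda)\,d\lambda\quad\text{weakly on }[0,\Lambda].
\]
\end{thm}

The case $\rho=1$ answers the question of the introduction.

\begin{cor}\label{cor:flat}
There are connected simple graphs $\G_i$ of uniformly bounded degree and integers $K_i\to\infty$ such that, for the graph $\G_i$ and as $i\to\infty$,
\[
\min_{K\le K_i}\beta(K)\to1\qquad\text{and}\qquad \max_{K\le K_i}\big(\log K-E(K)\big)\to0 .
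\]
\end{cor}

Thus sparsity and the absence of weights do not force the entropy to level off at any fixed $K$. The next two remarks indicate what the construction has to overcome.

\begin{rem}
A dilation depending on $\rho$ is necessary, by the classical discriminant argument. The product of the non-zero eigenvalues of $\L\otimes I-I\otimes\L$ is a non-zero integer. Hence, for $T>0$,
\[
\iint\max(\log|x-y|,-T)\,d\mu_\G(x)\,d\mu_\G(y)\ge-T\,\mu_\G^{\otimes2}(\{x=y\}).
\]
Passing to the limit along $\G_i$ and then letting $T\to\infty$, we see that the conclusion of Theorem~\ref{thm:main} forces $\log\Lambda\ge-\iint\log|x-y|\,\rho(x)\rho(y)\,dx\,dy$. In particular, it fails for every $\Lambda$ if $\rho$ is a density of infinite logarithmic energy.
\end{rem}

\begin{rem}
No periodic lattice has a flat spectrum. Indeed, the spectral moments of such a lattice are rational numbers with a common denominator, and the numbers $\Lambda^k/(k+1)$ are not.
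\end{rem}

\section{Placing eigenvalues at high frequencies}
\label{sec:high}

\subsection{A cone of spectral measures}

It is convenient to ignore connectivity and normalization at first.

\begin{df}
Let $\C_\Lambda$ be the smallest weakly closed convex cone of finite measures on $[0,\Lambda]$ that contains $\mu_\G$ for every graph $\G$ with minimum degree at least $3$ and $\lambda_1(\G)\le\Lambda$.
\end{df}

We identify a function with the measure of which it is the density. The cone is stable under sums and integrals with non-negative weights, provided that the total mass is finite.

\begin{lem}\label{lem:connect}
Let $\Lambda\ge6$ and let $\mu\in\C_\Lambda$ be a probability measure with $\mu(\{0\})=0$. Then $\mu$ is a weak limit of measures $\mu_{\G_i}$ with $\G_i$ connected and $\lambda_1(\G_i)\le\Lambda$.
\end{lem}

All our graphs come from one operation. Take graphs $H,Y_1,\dots,Y_k$ and sets $V_1,\dots,V_k$ of vertices of $H$. Form the Cartesian product of these graphs, but keep an edge in the direction $Y_i$ only if its $H$-coordinate lies in $V_i$. Diagonalizing each $\L_{Y_i}$ shows that the spectral measure of this simple graph is proportional to
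\begin{equation}\label{eq:potential}
\mathbb E\,N\Big[\L_H+\sum_i y_i\,1_{V_i}\Big],\qquad y_i\sim\mu_{Y_i}\text{ independent},
\end{equation}
where $1_{V_i}$ is a diagonal projection. We say that the \emph{potential} $y_i$ acts on $V_i$. The largest eigenvalue is obtained by setting $y_i=\lambda_1(Y_i)$ for all $i$. The expression~\eqref{eq:potential} is multilinear and weakly continuous in the laws of the potentials, so limits of the $\mu_{Y_i}$ may be used as well.

We rely on the following published results. For $d\ge3$, let
\[
\varphi_d(v)=\frac{d\sqrt{4(d-1)-v^2}}{2\pi(d^2-v^2)},\qquad |v|\le2\sqrt{d-1},
\]
be the Kesten--McKay density. By the theorems of McKay~\cite{mckay} and Friedman~\cite{friedman} on random regular graphs, there is a sequence of $d$-regular simple graphs with $\lambda_1\le d+3\sqrt d$ whose spectral measures converge to $\varphi_d(\cdot-d)$. Their line graphs have $\lambda_1\le2d$, and the spectral measures of these converge to
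\[
\nu_d=\Big(1-\frac2d\Big)\delta_{2d}+\frac2d\,\varphi_d(\cdot-d).
\]
A potential with law $\nu_d$ thus equals $2d$ most of the time. Otherwise it is smaller and has a density, and we say that it \emph{fails}.

\subsection{Norms}

Fix $\alpha\in(0,1/2]$ such that $\rho$ is $\alpha$-H\"older, and set $\theta=\alpha/3$. Let $[g]$ be the $\alpha$-H\"older seminorm of $g$ and $\Var g$ its total variation. Let $\osc_\delta g(x)$ be the oscillation of $g$ on $(x-\delta,x+\delta)$, so that $\int\osc_\delta g\le2\delta\Var g$. For a scale $s>0$ we write
\[
\|g\|_s=\sup|g|+s^\alpha[g],
\]
and $\|g\|_{s,I}$ for the norm of the restriction of $g$ to $I$. Throughout, $q$ is a large prime and $a=\sqrt q$. We also use the weaker norm
\[
\wn g=\sup|g|+\sup_{|I|=a}\ \sup_{0<\delta\le a}\Big(\frac a\delta\Big)^{\theta}\frac1a\int_I\osc_\delta g ,
\]
where $I$ runs over intervals. It tolerates jumps: $\wn{g1_I}\le C\|g\|_{a,I}$ for any interval $I$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line. From the formula for $\varphi_d$,
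\begin{equation}\label{eq:km}
\|\varphi_d\|_{\sqrt d}+\Var\varphi_d\le C/\sqrt d .
\end{equation}

\subsection{Narrow bumps}

The following lemma is the heart of the construction. It produces a bump $b_{x,m}$ of width about $\tau^{2m}$ at any large frequency $x$. The bump comes with an unwanted \emph{excess} $e_{x,m}$, but the norm of the excess grows only like $C_0^m$, where $C_0$ does not depend on $\tau$.

\begin{lem}\label{lem:bump}
There is an absolute constant $C_0\ge1$ with the following property. Let $\tau>0$ be small enough, let $m_0\ge1$, and let the prime $q$ be large enough in terms of $\tau$ and $m_0$. Set $\delta_m=4a\tau^{2m}$. For all integers $m\ge0$ and all real $x\ge10q^2$ there are non-negative functions $b_{x,m}$ and $e_{x,m}$, measurable in $x$, such that $b_{x,m}+e_{x,m}\in\C_{x+\delta_m}$ and:
\begin{enumerate}
\item $b_{x,m}$ is a probability density vanishing outside $(x-\delta_m,x+\delta_m)$, with
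\[
\Var b_{x,m}\le C_0/\delta_m\qquad\text{and}\qquad\int b_{x,m}(y)\,dx\le1+C_0\tau\quad\text{for all }y;
\]
\item $e_{x,m}$ vanishes outside $[x/3,x+\delta_m]$ and, for all $y$,
\begin{equation}\label{eq:excess}
\|e_{x,m}\|_{a,[y-a,y+a]}\le\frac{\eps_m}{a}\Big(1+\frac{|x-y|}a\Big)^{-5/4},
\end{equation}
where $\eps_m=1/a$ for $m<m_0$ and $\eps_m=C_0^m\tau^{-2}$ for $m\ge m_0$.
\end{enumerate}
\end{lem}

A function can be exhausted greedily by finer and finer bumps. The mass left for level $m$ decays faster than the excess grows, which leads to the next statement.

\begin{prp}\label{prp:high}
For every $\eps>0$ there is a prime $q$ such that the following holds. Let $10q^2\le X<Y$, and let $g\ge0$ be a Borel function vanishing outside $[X,Y]$ with $\wn g<\infty$. Then there is $e\ge0$, vanishing outside $[X/3,Y]$, with
\[
g+e\in\C_Y\qquad\text{and}\qquad\|e\|_a\le\eps\wn g .
\]
\end{prp}

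\section{Reaching the low frequencies}
\label{sec:low}

\subsection{Attaching paths}

Let $L_\ell$ be the Laplacian of the path on $\ell\ge2$ vertices, and let $\Pi$ be the projection on its last vertex. For a continuous compactly supported $f$, let $\RR_\ell f$ be the density of
\[
\int N[L_\ell+x\Pi]\,f(x)\,dx .
\]
By~\eqref{eq:potential}, $\RR_\ell$ describes what happens when a path is attached to every vertex of a graph. For fixed $x>0$ the smallest eigenvalue is of order $\ell^{-2}$, so a flat density near zero calls for a mass of order $\ell^{-3}$ for each length. Given $\ell_0\ge2$ and functions $(f_\ell)_{\ell\ge\ell_0}$, we therefore study
\begin{equation}\label{eq:F}
F=\sum_{\ell\ge\ell_0}\RR_\ell f_\ell .
\end{equation}

\begin{lem}\label{lem:crude}
Let $\Gamma$ be a compact interval contained in $(0,2)$ or in $(-\infty,-2]$, and let $0<s\le1$. Assume that $f_\ell$ vanishes outside $\Gamma$ and that $\|f_\ell\|_s\le\ell^{-3}$. Set $\Delta(\lambda)=\min(1,|\lambda|,|\lambda-4|)$. Then, for all $\lambda$ and all $\delta>0$,
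\[
|F(\lambda)|\le C_\Gamma\min\big(1,(\ell_0\Delta(\lambda))^{-1/2}\big),
\qquad
\osc_\delta F(\lambda)\le C_\Gamma(\delta/s)^\theta\Delta(\lambda)^{-1/2},
\]
where $C_\Gamma$ depends only on $\Gamma$.
\end{lem}

Near zero, the natural variable is the length $p$ defined by
\[
\lambda=\Theta(p)=2-2\cos\frac{\pi}{2p}.
\]
Let $\omega(p)=\max(0,1-|p-2|)$ and $\chi(p)=\sum_{\ell\ge\ell_0}\omega(p-\ell)$. This cut-off vanishes for $p\le\ell_0+1$ and equals $1$ for $p\ge\ell_0+2$. We can prescribe $F$ near zero because the overtones of the paths contribute less than their fundamental tones, in the ratio $3^{-2}+5^{-2}+\dots<1/4$.

\begin{lem}\label{lem:invert}
There is an absolute constant $p_1\ge10$ such that the following holds for $\ell_0\ge p_1$ and $0<s\le1$.
\begin{enumerate}
\item If $f_\ell$ vanishes outside $[1/12,3/4]$ and $\|f_\ell\|_s\le\ell^{-3}$, then $\|F\circ\Theta\|_{s,[p_1,\infty)}\le C$.
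\item Let $g:[p_1,\infty)\to[0.9,1.1]$ satisfy $\|g\|_s<\infty$. There are functions $f_\ell\ge0$ vanishing outside $[1/4,3/4]$, with $\|f_\ell\|_s\le C\|g\|_s\ell^{-3}$, and a function $h\ge1/2$, such that $F\circ\Theta=g-(1-\chi)h$ on $[p_1,\infty)$.
\end{enumerate}
\end{lem}

\subsection{Joining the two ranges}

Lemma~\ref{lem:invert} uses potentials of order one, whereas Proposition~\ref{prp:high} provides only large ones. Paths with a large edge weight $w$ would remove this mismatch. They can be imitated by simple graphs at the price of many additional eigenvalues. Since the harmonic series diverges, these can be spread as thinly as we wish.

\begin{lem}\label{lem:heavy}
Let $w\ge\max(24,a)$ be an integer and let $\eta>0$. There is $Y=Y(a,w,\eta,\alpha)$ with the following property. Assume that $f_\ell\ge0$ vanishes outside $[1/12,3/4]$, that $\|f_\ell\|_{a/w}\le\ell^{-3}$ and that $f_\ell(\cdot/w)\in\C_w$. Then there is $U\ge0$, vanishing outside $[3w,Y]$, with $\wn U\le\eta$ and $F(\cdot/w)+U\in\C_Y$.
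\end{lem}

Together, these results realize any function close to the target up to a smaller error. For an integer $W$ and a function $g$ on $(0,\Lambda]$, set
\[
\kappa(\lambda)=\frac{\lambda-W^{3/2}\lambda^{-1/2}}{a},\qquad
\|g\|_*=\sup|g|+[g\circ\kappa^{-1}].
\]

\begin{prp}\label{prp:step}
Let $\rho_\Lambda(\lambda)=\rho(\lambda/\Lambda)/\rho(0)$ and $\eta=\min\rho/(100\rho(0))$. There are $q$, $W$ and $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and every $g$ with $\|g-\rho_\Lambda\|_*\le\eta$, there is $e$ with $\|e\|_*\le\eta/2$ and $g+e\in\C_\Lambda$.
\end{prp}

Theorem~\ref{thm:main} follows by iterating this proposition.

\section{Conclusion and future works}
\label{sec:conclusion}

Large connected graphs of bounded degree, without weights, can have any strictly positive H\"older spectral density, up to a sufficient dilation. In particular, the balanced bands that are favourable to localized Fourier analysis are compatible with sparsity at every fixed resolution.

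This is an existence result. The value of $\Lambda_0$ is far too large for numerical experiments, and the least $\Lambda$ that admits a flat spectrum is unknown. We also do not know how fast $K_i$ may grow with the size of $\G_i$ in Corollary~\ref{cor:flat}. Densities with zeros, and graphs constrained to be regular or planar, are not covered by our argument.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:connect}]
Disjoint unions realize rational convex combinations. Hence $\mu$ is a limit of measures $\mu_\G$, where $\G$ has minimum degree at least $3$ and $\lambda_1\le\Lambda$. Since $\mu(\{0\})=0$, these graphs have $o(n)$ components.

In each component $H$, take a breadth-first search tree and a deepest vertex $u_H$. If its depth is one, discard $H$, which has at most $\Lambda+1$ vertices. Otherwise pick two neighbours of $u_H$ other than its parent, and delete them together with their children. They have no further descendants, so the remaining graph $H'$ is connected. It contains $u_H$. Extending a function $f$ on $H'$ by zero gives
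\[
\langle f,\L_{H'}f\rangle+2f(u_H)^2\le\langle f,\L_Hf\rangle\le\Lambda\langle f,f\rangle .
\]
Now add a path with one new vertex $z_H$ for each $H'$, and join $z_H$ to $u_H$. The path has Laplacian norm at most $4$, and $(f(u_H)-f(z_H))^2\le2f(u_H)^2+2f(z_H)^2$. The resulting connected graph therefore has $\lambda_1\le\max(\Lambda,6)=\Lambda$. Only $o(n)$ vertices and edges were changed, so by interlacing the limit is still $\mu$.
\end{proof}

The next proof uses two standard facts. First, let $\lambda(v)$ be a simple eigenvalue of $M+vP$, where $P$ is an orthogonal projection, and let $\xi$ be its unit eigenvector. The perturbation formulas give
\begin{equation}\label{eq:perturb}
\lambda'=|P\xi|^2,\qquad|\lambda''|\le2\lambda'/\mathrm{gap},
\end{equation}
where gap is the distance to the other eigenvalues. Moreover the largest eigenvalue is convex in $v$. Second, suppose that $\lambda'\ge1/A$ and $|\lambda''|\le A/\sqrt d$ on the support of $\varphi_d$, with $A\ge1$. The inverse function $v(y)$ satisfies $v'\le A$ and $|v''|\le A^4/\sqrt d$. By~\eqref{eq:km}, the image density $\lambda_*\varphi_d=\varphi_d(v)v'$ satisfies
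\begin{equation}\label{eq:image}
\|\lambda_*\varphi_d\|_{\sqrt d}\le CA^5/\sqrt d .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
A function of norm $\|\cdot\|_a\le A$, supported within distance $R\ge a$ of $x$, satisfies~\eqref{eq:excess} with $\eps_m$ replaced by
\begin{equation}\label{eq:cost}
CAa^{-1/4}R^{5/4}.
\end{equation}
The functions below depend on $x$ only through integers obtained by rounding, so they are measurable in $x$.

\medskip\noindent\emph{Step 0: the case $m<m_0$.}
Let $d=\lceil q\tau^{4m}\rceil$, which is large, and choose an integer $d_*$ with $|d+2d_*-x|\le1$. Apply~\eqref{eq:potential} to a single vertex, with two potentials of laws $\varphi_d(\cdot-d)$ and $\nu_{d_*}$, and divide by $1-2/d_*$. The largest eigenvalue is at most $x+1+3\sqrt d<x+\delta_m$. The atom of $\nu_{d_*}$ gives $b_{x,m}=\varphi_d(\cdot-d-2d_*)$. Item 1 follows from~\eqref{eq:km}, because $\int b_{x,m}(y)\,dx\le1+2\Var\varphi_d$.

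The rest has mass at most $C/x$ and is a mixture of translates of $\varphi_{d_*}$. It lies above $d_*-2\sqrt{d_*}\ge x/3$. Since $\sqrt{d_*}\ge a$, its norm is at most $Cx^{-3/2}$. With $R=x$, the quantity~\eqref{eq:cost} is at most $C(ax)^{-1/4}\le1/a$.

\medskip\noindent\emph{Step 1: the graph for $m\ge m_0$.}
The projective plane over $\mathbb F_q$ has $n_q=q^2+q+1$ points. Let $B$ be the symmetric $0$--$1$ matrix recording orthogonality of points. Its row sums are $q+1$ and $B^2=qI+\mathbf 1\mathbf 1^T$, so its other eigenvalues are $\pm a$. Let $H$ consist of layers $0,\dots,m$, each a clique on the $n_q$ points, with consecutive layers joined according to $B$.

Set $u=\lfloor\tau^4a\rfloor$ and $k_*=\lceil a/u\rceil$, so that $2a\le2uk_*\le3a$. Integers $d_*$, $d_0$ and $k_1,\dots,k_m\in[0,k_*]$ will be chosen in Step 2. We use the following potentials:
\begin{itemize}
\item $y_*\sim\nu_{d_*}$ on all layers, and $y_0\sim\nu_{d_0}$ on layer $0$;
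\item for $1\le i\le k_*$, $y_i\sim\nu_u$ on layer $0$ and on the layers $j\ge1$ with $k_j\ge i$;
\item $q+1+v$ on layer $m$, where $v\sim\varphi_{q+1}$.
\end{itemize}
Diagonalize $B$. On functions constant on layers, the matrix in~\eqref{eq:potential} acts as the matrix $T$ obtained by adding the potentials to $(q+1)L_{m+1}$. On the orthogonal complement it is equivalent to $n_q-1$ copies of a tridiagonal matrix $S$ with off-diagonal entries $a$.

Let $\Omega$ be the event that no $y$ fails, and set $c=n_q+2(q+1)+2d_*$. On $\Omega$, the diagonal of $S$ is $(\gamma_0,\dots,\gamma_{m-1},\gamma_m+v)$, where
\[
\gamma_0=c-(q+1)+2d_0+2uk_*,\qquad\gamma_j=c+2uk_j\quad(j\ge1).
\]

\noindent\emph{Step 2: tuning.}
Choose $d_*$ and then $d_0$ so that
\[
|c-(x-a/\tau-a)|\le1,\qquad|\gamma_0-(x-a\tau)|\le1 .
\]
For large $q$ we have $2d_*\ge x-2q^2$, $q/3\le d_0\le q$ and $\mathbb P(\Omega)\ge1/2$. Put $\psi_0=1$ and $\psi_1=(x-\gamma_0)/a$. For $j=1,\dots,m$, choose $k_j$ and then define $\psi_{j+1}$ by
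\begin{equation}\label{eq:feedback}
\Big|\gamma_j-\Big(x-a\,\frac{\psi_{j-1}+\tau^{j+1}}{\psi_j}\Big)\Big|\le u,
\qquad a\psi_{j-1}+\gamma_j\psi_j+a\psi_{j+1}=x\psi_j .
\end{equation}
We check by induction that this is possible and that $|\psi_j\tau^{-j}-1|\le2\tau^3$. The bound holds for $j=0,1$. If it holds up to $j$, the value to be approximated by $\gamma_j$ is $c+a+O(a\tau)$, which lies in $[c,c+2a]$. So $k_j$ exists, and $|\psi_{j+1}-\tau^{j+1}|\le u\psi_j/a\le2\tau^{j+4}$, as required.

On $\Omega$, and for $v=v_0:=a\psi_{m+1}/\psi_m=O(a\tau)$, the vector $(\psi_0,\dots,\psi_m)$ is thus an eigenvector of $S$ with eigenvalue $x$.

\medskip\noindent\emph{Step 3: the bump.}
Assume that $y_*$ does not fail and that $|v|\le4a$. Whatever the other potentials, the block of $S$ indexed by $1,\dots,m$ has its spectrum in $[c-9a,c+9a]$. We have $x-4a\le S_{00}\le x$ if $y_0$ does not fail, and $x-3q/2\le S_{00}\le c-q/4$ if it does. By Weyl's inequality, $S$ has $m$ \emph{inner} eigenvalues in $[c-10a,c+10a]$ and one \emph{outer} eigenvalue within $a$ of $S_{00}$. The latter is at distance at least $a/(2\tau)$ from that interval. Rows $1,\dots,m$ of the eigenvalue equation then show that its unit eigenvector has $\xi_0^2\ge1-4\tau^2\ge1/2$.

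On $\Omega$, the outer eigenvalue $\lambda(v)$ is the largest one. By Step 2 and~\eqref{eq:perturb},
\[
\lambda(v_0)=x,\qquad
\lambda'(v_0)=\frac{\psi_m^2}{\psi_0^2+\dots+\psi_m^2}=\tau^{2m}(1+O(\tau)),\qquad
|(\log\lambda')'|\le\frac{4\tau}a .
\]
Therefore, for $|v|\le4a$ and uniformly in $m$,
\begin{equation}\label{eq:affine}
\lambda'(v)=\tau^{2m}(1+O(\tau)),\qquad\lambda(v)=x+\tau^{2m}\big(v+O(a\tau)\big).
\end{equation}
Let $b_{x,m}=\lambda_*\varphi_{q+1}$. The claim on its support follows from~\eqref{eq:affine}. So does the bound on its variation, by~\eqref{eq:km} and the monotonicity of $\lambda'$. Moreover
\[
b_{x,m}(y)\le(1+C\tau)\,\tau^{-2m}\sup\big\{\varphi_{q+1}(v):|v-\tau^{-2m}(y-x)|\le Ca\tau\big\}.
\]
The integral of this bound in $x$ is at most $(1+C\tau)(1+Ca\tau\Var\varphi_{q+1})\le1+C_0\tau$. This proves item 1.

By~\eqref{eq:affine}, $\lambda(3\sqrt{q+1})<x+\delta_m$, while the eigenvalues of $T$ are at most $2d_*+Cq<x$. So the measure~\eqref{eq:potential}, divided by $(n_q-1)\mathbb P(\Omega)$, belongs to $\C_{x+\delta_m}$. It equals $b_{x,m}$ plus a non-negative measure $e_{x,m}$. All eigenvalues are at least $y_*\ge d_*-2\sqrt{d_*}\ge x/3$, which gives the claim on the support of $e_{x,m}$.

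\medskip\noindent\emph{Step 4: the excess.}
We split $e_{x,m}$ into five parts. In the first four, $y_*$ does not fail. We claim the following bounds $A$ on their norms $\|\cdot\|_a$ and $R$ on their distances from $x$.
\begin{center}
\begin{tabular}{llll}
\toprule
&part&$A$&$R$\\
\midrule
(a)&inner eigenvalues of $S$&$C^m/a$&$2a/\tau$\\
(b)&eigenvalues of $T$&$C^m/a^5$&$2a^4$\\
(c)&outer eigenvalue, when $y_0$ fails&$C/a^3$&$2a^2$\\
(d)&outer eigenvalue, when some $y_i$ fails but $y_0$ does not&$1/a$&$5a$\\
(e)&all eigenvalues, when $y_*$ fails&$C(m+1)x^{-3/2}$&$x$\\
\bottomrule
\end{tabular}
\end{center}
In each line,~\eqref{eq:cost} is at most $C^m\tau^{-2}$, so these bounds imply item 2.

(a) Condition on all the $y$'s. For $|\lambda-c|\le10a$, let $z(\lambda)$ be the solution of rows $1,\dots,m$ of $(S-\lambda)z=0$ with $z_m=1$. It is computed backwards by a recursion whose coefficients $(\lambda-S_{jj})/a$ are bounded by an absolute constant. Hence $|z|\le C^m$ and $|\partial_\lambda z|\le C^m/a$. By~\eqref{eq:perturb}, an inner eigenvalue has derivative $|z|^{-2}\ge C^{-2m}$ in $v$. Two inner eigenvalues $\lambda\ne\tilde\lambda$ have orthogonal eigenvectors, so
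\[
1\le|z(\lambda)-z(\tilde\lambda)|\le C^m|\lambda-\tilde\lambda|/a .
\]
All eigenvalues of $S$ are simple, so the gap is at least $aC^{-m}$ and $|\lambda''|\le2C^m/a$. Apply~\eqref{eq:image} to each of the $m$ inner eigenvalues and average over the $y$'s.

(b) The matrix $T-2d_*$ has norm $O(q)$ and off-diagonal entries $-(q+1)$. The argument of (a) thus applies to all its eigenvalues. The normalization adds a factor $1/(n_q-1)\le a^{-4}$.

(c), (d) Condition on the first index $i\ge0$ for which $y_i$ fails, and on all the other variables. Then $y_i-d$ has density $\varphi_d$, where $d=d_0$ if $i=0$ and $d=u$ otherwise. Since $y_i$ acts on layer $0$, the outer eigenvalue satisfies $\lambda'\ge\xi_0^2\ge1/2$ and $|\lambda''|\le4\tau/a$ as a function of $y_i$. As $\sqrt d\le a$, the bound~\eqref{eq:image} shows that its density has $\|\cdot\|_a\le Ca^{1/2}d^{-3/4}$. The event has probability at most $2/d$. For $i=0$ this gives $C/a^3$. The indices $i\ge1$ give $Ck_*a^{1/2}u^{-7/4}$ in total, which is at most $1/a$ for large $q$.

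(e) The potential $y_*$ shifts all eigenvalues by the same amount. This part is therefore a mixture of translates of $\varphi_{d_*}$, of total mass at most $C(m+1)/x$, and~\eqref{eq:km} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:high}]
We may assume that $\wn g=1$. Cut the line into intervals $I$ of length $a$. For one such interval, set $g_0=g1_I$ and
\[
h_m(x)=\frac1{1+C_0\tau}\inf_{|y-x|<\delta_m}g_m(y),\qquad
g_{m+1}=g_m-\int h_m(x)\,b_{x,m}\,dx .
\]
By item 1 of Lemma~\ref{lem:bump}, $0\le g_{m+1}\le g_m$. In particular, $h_m(x)>0$ implies that $(x-\delta_m,x+\delta_m)\subset I\cap[X,Y]$.

Let $M_m=a^{-1}\int g_m$. Since $\int g_{m+1}=\int g_m-\int h_m$,
\[
M_{m+1}\le C_0\tau M_m+\frac1a\int\osc_{\delta_m}g_m .
\]
We have $\int\osc_{\delta_m}g_0\le Ca\tau^{2m\theta}$ and $\Var(g_0-g_m)\le\sum_{i<m}C_0aM_i/\delta_i$. Hence
\[
M_{m+1}\le C\Big(\tau M_m+\tau^{2m\theta}+\sum_{i<m}\tau^{2(m-i)}M_i\Big).
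\]
If $M_i\le\tau^{i\theta-1}$ for all $i\le m$ and $\tau$ is small, the right-hand side is at most $3C\tau^{m\theta}\le\tau^{(m+1)\theta-1}$. As $M_0\le1$, it follows that $M_m\le\tau^{m\theta-1}$ for all $m$. In particular $g_m\to0$ in $L^1$.

Let $e$ be the sum of $\int h_m(x)e_{x,m}\,dx$ over all $m$ and all $I$. Since $\int h_m\le aM_m$, the bound~\eqref{eq:excess} gives, for every $y$,
\[
\|e\|_{a,[y-a,y+a]}\le\sum_m\eps_m\tau^{m\theta-1}\sum_I\Big(1+\frac{\operatorname{dist}(y,I)}a\Big)^{-5/4}
\le C\sum_m\eps_m\tau^{m\theta-1}.
\]
The same bound holds for $\|e\|_a$, up to a factor $3$. Choose $\tau$ so small that $C_0\tau^\theta\le1/2$. The last sum is then at most $2/(a\tau)+2^{1-m_0}\tau^{-3}$. Taking $m_0$ large, and then $q$ large, we get $\|e\|_a\le\eps$. Finally, $g+e$ is a superposition of the measures $b_{x,m}+e_{x,m}$ with $x\ge X$ and $x+\delta_m\le Y$. So it lies in $\C_Y$, and $e$ vanishes outside $[X/3,Y]$.
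\end{proof}

The next two proofs use explicit formulas. By the Schur complement, $\lambda$ is an eigenvalue of $L_\ell+x\Pi$ if and only if
\[
x=R_\ell(\lambda):=\lambda-1+\big((L'-\lambda)^{-1}\big)_{\ell-1,\ell-1},
\]
where $L'\ge0$ is $L_\ell$ without its last row and column. The function $R_\ell$ increases between its poles, so $\RR_\ell f=f(R_\ell)R_\ell'$. For $\lambda=2-2\cos t$ with $0<t<\pi$, the eigenvector is $(\cos((j-\frac12)t))_{j\le\ell}$, whence
\begin{equation}\label{eq:R}
R_\ell=\frac\lambda2+\sin t\,\tan\big((\ell-\tfrac12)t\big),
\qquad
\frac1{R_\ell}-\frac12=\frac{\cot(\ell t)}{2\tan(t/2)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
In this proof, constants depend on $\Gamma$. We first show that
\begin{equation}\label{eq:Rbounds}
R_\ell'\le C\ell/\Delta,\qquad|R_\ell''|\le C(\ell/\Delta)^2\qquad\text{wherever }R_\ell\in\Gamma .
\end{equation}
On $(0,4)$, $\Delta$ is comparable to $\sin^2t$. If $R_\ell\in\Gamma$, then $T=\tan((\ell-\frac12)t)$ satisfies $|T|\le C/\sin t$. Differentiating~\eqref{eq:R} gives
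\begin{align*}
2R_\ell'&=1+T\cot t+(\ell-\tfrac12)(1+T^2),\\
4\sin t\,R_\ell''&=-T/\sin^2t+(\ell-\tfrac12)(1+T^2)\big(\cot t+(2\ell-1)T\big),
\end{align*}
and~\eqref{eq:Rbounds} follows. For $0<x<2$ there is no eigenvalue outside $(0,4)$. For $x\le-2$ there is exactly one, and it is at most $1+x\le-1$. There, $R_\ell'$ and $R_\ell''$ are bounded because $L'\ge0$.

By~\eqref{eq:Rbounds}, $|\RR_\ell f_\ell|\le C\ell^{-2}/\Delta$, so $|F|\le C/(\ell_0\Delta)$. To obtain the first assertion, it remains to bound $F$ where $\Delta$ is small and $0<\lambda<4$. There, $\lambda/2$ stays away from $\Gamma$, so $R_\ell\in\Gamma$ forces $|\cos((\ell-\frac12)t)|\le C\sin t$. With $t'=\min(t,\pi-t)$, this implies that $|\ell-i\pi/(2t')|\le C_1$ for some integer $i\ge0$ and a constant $C_1$. The finitely many terms with $\ell\le2C_1$ are bounded, since each $R_\ell'$ is bounded on the compact set $\{R_\ell\in\Gamma\}$. The other terms add up to at most $C\sum_{i\ge1}(t'/i)^2/\Delta\le C$.

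For the second assertion, note that $\{R_\ell\in\Gamma\}$ is a finite union of intervals, at whose endpoints $\RR_\ell f_\ell$ vanishes. For $\delta\le\Delta(\lambda)/2$, the bounds~\eqref{eq:Rbounds} thus give
\[
\osc_\delta(\RR_\ell f_\ell)(\lambda)\le C\ell^{-3}\,\frac\ell\Delta\Big(\frac{\ell\delta}{\Delta s}\Big)^\alpha .
\]
Summing over $\ell$ yields $\osc_\delta F\le C\Delta^{-3/2}(\delta/s)^\alpha$. As $F$ is bounded, this also holds for $\delta>\Delta/2$. We conclude by using boundedness once more, with the inequality $\min(1,z)\le z^{1/3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
We use the variable $\zeta=1/x-1/2$, which lies in $[5/6,23/2]$, and the density $\hat f_\ell(\zeta)=x^2f_\ell(x)$, whose norm is comparable to that of $f_\ell$. Let $t=\pi/(2p)$ with $p\ge p_1$. By~\eqref{eq:R}, $\Theta(p)$ is an eigenvalue if and only if, for some odd $k\ge1$,
\[
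0\le kp-\ell\le13\qquad\text{and}\qquad\zeta=Z_{k,\ell}(p):=\frac{\tan(t(kp-\ell))}{2\tan(t/2)} .
\]
For small $t$ and bounded $\xi$, the ratio $\tan(t\xi)/(2\tan(t/2))$ equals $\xi$ plus $t^2$ times a smooth function of $(t,\xi)$. Therefore
\begin{equation}\label{eq:Z}
Z_{k,\ell}=kp-\ell+O(p^{-2}),\qquad Z_{k,\ell}'=k(1+O(p^{-2})),\qquad Z_{k,\ell}''=O(k^2).
\end{equation}
Let $J=|\Theta'|$. Then $J(p)=\frac{\pi^2}{2p^3}(1+O(p^{-2}))$ and $J'/J=O(1/p)$, and
\begin{equation}\label{eq:tones}
F(\Theta(p))=\sum_{k\text{ odd}}\ \sum_{\ell\ge\ell_0}\hat f_\ell(Z_{k,\ell}(p))\,\frac{Z_{k,\ell}'(p)}{J(p)},
\end{equation}
where each term is extended continuously by zero outside $0\le kp-\ell\le13$.

\medskip
1. Since $\ell$ is comparable to $kp$, each term of~\eqref{eq:tones} has $\|\cdot\|_s\le Ck^{\alpha-2}$ by~\eqref{eq:Z}. For given $k$ and $p$, at most $14$ terms are non-zero. It remains to sum over $k$.

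\medskip
2. Given a function $h$ on $[p_1,\infty)$, define $f_\ell$ by
\[
\hat f_\ell(Z_{1,\ell}(p))\,Z_{1,\ell}'(p)=\omega(p-\ell)\,h(p)\,J(p).
\]
Then $\hat f_\ell$ is supported in $[0.9,3.1]$, so $f_\ell$ vanishes outside $[1/4,3/4]$. Also $\|f_\ell\|_s\le C\|h\|_s\ell^{-3}$. On the set where $0\le kp-\ell\le5$, put $\sigma_{k,\ell}=Z_{1,\ell}^{-1}\circ Z_{k,\ell}$. Equation~\eqref{eq:tones} becomes $F\circ\Theta=\chi h+\HH h$, where
\[
\HH h=\sum_{k\ge3\text{ odd}}\ \sum_{\ell\ge\ell_0}\omega_{k,\ell}\cdot(h\circ\sigma_{k,\ell}),
\qquad
\omega_{k,\ell}=\omega(\sigma_{k,\ell}-\ell)\,\sigma_{k,\ell}'\,\frac{J\circ\sigma_{k,\ell}}{J}.
\]
The function $\sigma_{k,\ell}-\ell$ satisfies the estimates~\eqref{eq:Z}, and the integer translates of $\omega$ add up to one. For $p_1$ large enough we thus have
\[
\sigma_{k,\ell}'\le1.01\,k,\qquad\omega_{k,\ell}\ge0,\qquad\sum_\ell\omega_{k,\ell}\le1.01\,k^{-2},\qquad\operatorname{Lip}\omega_{k,\ell}\le C/k .
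\]
Consider two points at distance $\delta$, and the increment between them of the sum over $\ell$ for a fixed $k$. If $k\delta>1/4$, it is at most $3k^{-2}\sup|h|$. Otherwise at most five values of $\ell$ contribute, both points lie in the domain of the corresponding $\sigma_{k,\ell}$, and the increment is at most $1.01k^{-2}(1.01k\delta)^\alpha[h]+C(\delta/k)\sup|h|$. In both cases it is at most
\[
k^{\alpha-2}\delta^\alpha\big(1.02\,[h]+C\sup|h|\big).
\]
Over odd $k\ge3$, we have $\sum k^{-2}<0.24$ and $\sum k^{-3/2}<0.69$. Hence
\[
\sup|\HH h|\le\tfrac14\sup|h|,\qquad[\HH h]\le\tfrac34[h]+C\sup|h| .
\]
For a small absolute constant $c>0$, the operator $\HH$ therefore has norm at most $3/4$ with respect to $\sup|h|+cs^\alpha[h]$. So $h+\HH h=g$ has a solution with $\|h\|_s\le C\|g\|_s$. It satisfies $\sup|h|\le1.5$, and then $h\ge0.9-1.5/4>1/2$. In particular $f_\ell\ge0$, and $F\circ\Theta=g-(1-\chi)h$.
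\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
For $r\ge3$, let $H$ have vertex set $\{1,\dots,\ell\}\times\{1,\dots,r\}\times\{0,\dots,w\}$. Join $(j,i,P)$ to $(j',i',P')$ in the following cases:
\begin{itemize}
\item $i=i'$, $P\ne P'$, and either $|j-j'|=1$ or $j=j'\in\{1,\ell\}$;
\item $j=j'$ and $i\ne i'$.
\end{itemize}
The edges of the first kind form a $2w$-regular graph with adjacency matrix $(2I-L_\ell)\otimes I\otimes(\mathbf 1\mathbf 1^T-I)$. Those of the second kind form a complete $r$-partite graph in each layer. With a potential $y$ on the layer $j=\ell$, the matrix in~\eqref{eq:potential} thus splits into the blocks
\[
wL_\ell+y\Pi,\qquad r(w+1)+wL_\ell+y\Pi,\qquad(r+1)(w+1)-(L_\ell-y\Pi),
\]
with multiplicities $1$, $r-1$ and $rw$. For $0\le y\le w$, all their eigenvalues are at most $(r+5)(w+1)$.

Integrate against $f_\ell(y/w)\,dy\in\C_w$ and sum over $\ell$. The total mass is finite since $\sum\ell^{-2}<\infty$. We obtain $F(\cdot/w)+U_r\in\C_{(r+5)(w+1)}$, where
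\[
U_r(\lambda)=(r-1)\,F\Big(\frac{\lambda-r(w+1)}w\Big)+rw\,F^-\big((r+1)(w+1)-\lambda\big)
\]
and $F^-$ is the sum~\eqref{eq:F} built from the functions $f_\ell(-\cdot/w)$. These vanish outside $[-w,-2]$. Lemma~\ref{lem:crude} applies to both $F$ and $F^-$, and $\Delta^{-1/2}$ is locally integrable. Hence $\wn{U_r}\le Ar$, with $A$ depending only on $a$, $w$ and $\alpha$.

The function $U_r$ vanishes outside $[r(w+1),(r+5)(w+1)]$, and an interval of length $3a$ meets at most nine of these sets. Average over $3\le r\le M$ with weights proportional to $1/r$. The resulting function $U$ satisfies $\wn U\le CA/\log M$. Take $M$ large and $Y=(M+5)(w+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:step}]
In this proof, $C$ may depend on $\rho$, and $C'$ on $\rho$ and $\ell_0$. The parameters are chosen in the following order: a large $\ell_0\ge p_1$; a small $\eps\le1$; the prime $q$ of Proposition~\ref{prp:high}; an integer $W$ with
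\[
X:=W\Theta(\ell_0+2)\ge10q^2;
\]
and finally $\Lambda_0$. Note that $W\ge4X$ and $W\ge\ell_0$. For large $\Lambda$, we have $\|g\|_*\le C$, $g\ge99\eta$ on $(0,\Lambda]$, and $0.9\le g\le1.1$ on $(0,8W]$.

Since $\kappa'(\lambda)=a^{-1}(1+\frac12(W/\lambda)^{3/2})$, every function $f$ on $(0,\Lambda]$ satisfies
\begin{equation}\label{eq:compare}
\|f\|_*\le\|f\|_a,\qquad\|f\|_{a,[X/2,\Lambda]}\le C'\|f\|_* .
\end{equation}
Let $w\in[W,2W)$ be an integer and $s=a/w$. The derivative of $p\mapsto\kappa(w\Theta(p))$ is comparable to $-1/s$ on $[p_1,\infty)$. So, on $(0,w\Theta(p_1)]$, the norm $\|f\|_*$ is comparable to $\|f(w\Theta(\cdot))\|_s$, with absolute constants.

\medskip\noindent\emph{Low frequencies.}
Apply item 2 of Lemma~\ref{lem:invert} to $g(w\Theta(\cdot))$. This gives $h$ and functions $f_\ell$ with $\wn{f_\ell(\cdot/w)}\le C\|f_\ell\|_s\le C\ell^{-3}$. Proposition~\ref{prp:high} on $[w/4,3w/4]$ provides $e_\ell\ge0$, vanishing outside $[1/12,3/4]$, with
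\[
\|e_\ell\|_s\le C\eps\ell^{-3},\qquad(f_\ell+e_\ell)(\cdot/w)\in\C_w .
\]
Set
\[
F_w(\lambda)=\sum_{\ell\ge\ell_0}\RR_\ell(f_\ell+e_\ell)(\lambda/w),\qquad
Q_w(\lambda)=\sum_{\ell\ge\ell_0}\RR_\ell e_\ell(\lambda/w).
\]
By Lemma~\ref{lem:heavy} and homogeneity, if $\Lambda_0$ is large enough, there is $U_w\ge0$ vanishing below $3w$ with $\wn{U_w}\le\eta$ and $F_w+U_w\in\C_\Lambda$. This condition on $\Lambda_0$ does not depend on $g$.

Define $\tilde Q_w=\chi(p+1)Q_w$ at the points $\lambda=w\Theta(p)$ with $p\ge p_1$, and $\tilde Q_w=0$ elsewhere. By item 1 of Lemma~\ref{lem:invert}, $|Q_w|\le C\eps$ at these points, and $\|\tilde Q_w\|_*\le C\eps$. Write $\langle\cdot\rangle$ for the average over the $W$ values of $w$, and consider the remainder
\[
D=\langle D_w\rangle,\qquad D_w=g+\tilde Q_w-F_w-U_w ,
\]
extended by zero outside $(0,\Lambda]$.

\medskip\noindent\emph{The remainder is non-negative.}
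At $\lambda=w\Theta(p)$ with $p\ge p_1$,
\[
D_w=(1-\chi(p))\,h(p)-(1-\chi(p+1))\,Q_w .
\]
This vanishes for $p\ge\ell_0+2$, hence for $\lambda\le X$. The second term is present only where $\chi(p)=0$, so $D_w\ge0$ at all these points once $C\eps\le1/2$. For $w\Theta(p_1)\le\lambda\le3W$, the quantity $\Delta(\lambda/w)$ is bounded below by an absolute constant, and Lemma~\ref{lem:crude} gives $F_w\le C\ell_0^{-1/2}$. For $\lambda>3W$ we have $\Delta(\lambda/w)^{-1/2}\le1+(2W/|\lambda-4w|)^{1/2}$. Using the bound $F_w\le C$ for the value of $w$ nearest to $\lambda/4$, the same lemma gives
\[
\langle F_w\rangle\le C\big(W^{-1}+\ell_0^{-1/2}\big)\le C\ell_0^{-1/2}.
\]
We choose $\ell_0$ so that these bounds are at most $\eta$. Since $g\ge99\eta$ and $U_w\le\eta$, we conclude that $D\ge0$ and that $D$ vanishes outside $[X,\Lambda]$.

\medskip\noindent\emph{The remainder is regular.}
As $X\ge4a$, only the points $\lambda\ge X/2$ matter for $\wn D$. The terms $g$, $\tilde Q_w$ and $U_w$ contribute at most $C'$, by~\eqref{eq:compare}. By Lemma~\ref{lem:crude}, $F_w\le C$ and, for $\lambda\ge X/2$,
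\[
\osc_\delta F_w(\lambda)\le C'(\delta/a)^\theta\Big(1+\big(W/|\lambda-4w|\big)^{1/2}\Big).
\]
The average over $w$ of the last factor has integral at most $C$ on any unit interval, hence at most $Ca$ on any interval of length $a$. Thus $\wn D\le C'$.

\medskip\noindent\emph{High frequencies.}
Proposition~\ref{prp:high} gives $e'$ with $D+e'\in\C_\Lambda$ and $\|e'\|_*\le\|e'\|_a\le C'\eps$. Let $e=\langle\tilde Q_w\rangle+e'$. Then
\[
g+e=\langle F_w+U_w\rangle+(D+e')\in\C_\Lambda,\qquad\|e\|_*\le C'\eps .
\]
The constant $C'$ does not depend on $\eps$, $q$, $W$ or $\Lambda$. We may therefore choose $\eps$ with $C'\eps\le\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from $g_0=\rho_\Lambda$. Given $g_i$, let $e_i$ be the error provided by Proposition~\ref{prp:step}, and set $g_{i+1}=\rho_\Lambda-2e_i$. Then $\|g_{i+1}-\rho_\Lambda\|_*\le\eta$, so the process continues. The errors cancel in the uniformly convergent series
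\[
\sum_{i\ge0}2^{-i-1}(g_i+e_i)=\rho_\Lambda .
\]
Hence $\rho_\Lambda\in\C_\Lambda$. Normalize it and apply Lemma~\ref{lem:connect}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Take $\rho=1$ in Theorem~\ref{thm:main}. Then $\lambda_1(\G_i)\to\Lambda$, and the distribution functions converge uniformly because the limit has no atoms. So the supremum $\eps_i$ of $\big|\mu_{\G_i}(I)-|I|/\lambda_1\big|$ over the intervals $I\subset[0,\lambda_1]$ tends to zero. For $K\le K_i:=\lfloor\eps_i^{-1/2}\rfloor$, we have $|Kn_k/n-1|\le\eps_i^{1/2}$ for all $k$. Both limits follow.
\end{proof}

\end{document}
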